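\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ttrue}{\theta^\natural}
\newcommand{\ehat}{\hat{e}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{The Price of a Deterministic Design\\ for Constrained Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Hsieh, Zerbib and Cevher bound the error of a constrained $M$-estimator by the Gaussian width $\omega$ of its feasible cone when the design is random, and leave deterministic designs open. We settle this question in the Gaussian linear model with $n$ samples and noise level $\sigma$. For a matched constraint and a design that is a $(1\pm\epsilon)$-isometry on the cone, $\epsilon\le1/3$, the worst-case expected error is $(1+o(1))\,\sigma\sqrt{2\epsilon}/(1+\epsilon)$ when $\omega^2=o(n\epsilon)$. Thus no bound of order $\sigma\omega/\sqrt n$ holds, even for $\pm1$ designs with orthogonal rows. For a given constraint, fixed $\epsilon$ and large $n$, the worst case is governed by a Dvoretzky dimension in place of $\omega^2$. The two quantities have the same order for symmetric and unitarily invariant norms. They differ by a logarithm for total variation at a single central jump, and by a power of the dimension for bivariate monotonicity at a constant signal. We also find the price of a deterministic design for a norm constraint whose radius is at least twice the true norm.
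\end{abstract}

\section{Introduction}

Let $y=A\ttrue+\sigma\xi$, where $A\in\R^{n\times p}$ is known and $\xi$ is a standard Gaussian vector. Given a continuous convex function $g$ and a radius $c\ge g(\ttrue)$, the constrained least squares (LS) estimator is
\begin{equation}\label{eq_est}
\hat\theta\in\arg\min_{\theta\in\G}\norm{y-A\theta}^2,\qquad \G:=\{\theta\in\R^p: g(\theta)\le c\}.
\end{equation}
The constraint is called matched if $c=g(\ttrue)$, and mismatched otherwise.

Li, Hsieh, Zerbib and Cevher \cite{LHZC} study (\ref{eq_est}), and its analogue in canonical generalized linear models (GLMs), for Gaussian and Rademacher matrices $A$. Their only further assumption is restricted strong convexity. In the matched case their bound has order $\sigma\omega/\sqrt n$, where $\omega$ is the Gaussian width of the feasible cone. In the mismatched case it has order $n^{-1/4}$.

They leave the extension to a deterministic $A$ open. In the remark after the proof of their Theorem 4.1, they consider also bounding $A$ from above on the feasible cone. They observe that their proof still fails, because a difference of two feasible directions need not be feasible. Is this a defect of the proof or of the estimator? What is the correct bound? For which $g$ does the width bound survive?

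We answer these questions for (\ref{eq_est}). The Gaussian linear model is a canonical GLM, so our lower bounds also limit every theorem that covers all such models.

\begin{itemize}
\item For a matched constraint, the worst-case error has a floor that does not decay with $n$ (Section \ref{sec_matched}). We determine the floor, with its leading constant, from the two isometry constants. Every design whose smallest singular value is large enough attains it for some norm.
\item For a norm constraint with $c\ge2g(\ttrue)$, a $(1\pm\epsilon)$-isometry above scale $t$ costs an extra $\sqrt{\sigma t}\,\epsilon^{1/4}$ in the worst case, when $t\sqrt\epsilon\le\sigma$ (Section \ref{sec_mismatch}). For fixed $\epsilon$ and the scale $t=n^{-1/4}$ used in \cite{LHZC}, the rate becomes $n^{-1/8}$.
\item For each matched constraint and fixed $\epsilon$, we characterize the worst-case error by a Dvoretzky dimension, which we compute for several standard constraints (Section \ref{sec_appl}).
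\item The floor is due to the estimator. Given a bound on $\omega$, least squares over a net of a compact $\G$ attains the width bound (Section \ref{sec_net}).
\end{itemize}

\section{Related Works}

Gaussian width bounds for random designs are developed in \cite{CRPW,OTH,PV}. For a fixed design, the prediction error is controlled by the width of the \emph{image} of the feasible cone, and this is sharp as $\sigma\to0$ \cite{Bellec,OH}. The issue is therefore how much a restricted isometry can widen a cone. We are not aware of an earlier answer for general cones. The Sudakov--Fernique inequality limits the widening by the spectral norm of $A/\sqrt n$, which is at least $\sqrt{p/n}$ for normalized columns.

Optimal rates under fixed designs are known for the Lasso and Slope \cite{BLT} and for the nuclear norm \cite{CP}. Our result for symmetric and unitarily invariant norms uses the noise estimates of those papers. Arbitrary sets are treated in \cite{ORS}, under a restricted isometry property at many scales and with randomized column signs.

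Recent examples \cite{Fu,Zhao} show that a heavy-tailed design can fail to have a restricted eigenvalue at the sample size predicted by the width. The cone in \cite{Fu} is thin, as is ours. In our examples the restricted eigenvalue exists and can be arbitrarily close to $1$, yet the error bound fails. The bias we exploit, in which many short directions pull on one long direction, is familiar from examples of suboptimality of least squares \cite{Zhang,Cha14}.

Our upper bound uses a Gaussian comparison with an additive error, an idea from \cite{Vitale,Cha05}. The relation between Gaussian widths and Euclidean projections in Section \ref{sec_appl} is Milman's \cite{Milman}.

\section{A Geometric Framework}

\subsection{Restricted Isometry}

We write $\norm{\cdot}$ for the Euclidean norm and $\B$ for its unit ball. The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants. For a set $S$, let $w(S):=\E\sup_{v\in S}\ip{h}{v}$, where $h$ is a standard Gaussian vector. Put
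\[
X:=A/\sqrt n,\qquad z:=\sigma\xi/\sqrt n,\qquad \F:=\G-\ttrue,\qquad \ehat:=\hat\theta-\ttrue .
\]
Our results hold for every measurable choice of $\hat\theta$. The vector $\ehat$ minimizes $\norm{z-Xv}$ over the convex set $\F\ni0$, so
\begin{equation}\label{eq_basic}
\norm{X\ehat}^2\le\ip{z}{X\ehat}.
\end{equation}

The \emph{feasible cone} $\K$ is the closed cone generated by $\F$; we assume $\K\ne\{0\}$. Let $T:=\K\cap\B$ and $\omega:=\max\{1,w(T)\}$. This differs by at most $1$ from the width used in \cite{LHZC}.

\begin{defn}
For $0<\mu\le L\le\infty$, the design is a \emph{$(\mu,L)$-isometry on $\K$} if
\[
\mu\norm{v}^2\le\norm{Xv}^2\le L\norm{v}^2\qquad\text{for all }v\in\K\setminus\{0\}.
\]
\end{defn}

The lower inequality is the restricted strong convexity of \cite{LHZC}, and the upper one is their restricted smoothness. Random designs satisfy both with $\mu,L=1\pm O(\omega/\sqrt n)$ when $n\ge C\omega^2$.

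\subsection{Opening a Thin Cone} \label{sec_thin}

A wide matrix stretches its row space. A thin cone whose cross-section lies in that space is therefore mapped to a wide cone, although each of its vectors nearly keeps its length.

Let $n<p$, let $s>0$ be the $n$-th singular value of $X$, and fix $0<m<s$. Let $a$ be a unit left singular vector of $X$, and $X^+$ the pseudoinverse. Since $\norm{mX^+a}<1$, we can add a vector of $\ker X$ to $mX^+a$ to get a unit vector $u$. Every $v\in\R^p$ has a unique representation
\[
v=\lambda u+X^+x+\nu,\qquad \lambda\in\R,\quad x\perp a,\quad \nu\in\ker X .
\]
Put $v^\circ:=\lambda u+X^+x$. As $a$ is a singular vector, $u\perp X^+x$. Hence
\begin{equation}\label{eq_coord}
\norm{Xv}^2=m^2\lambda^2+\norm{x}^2,\qquad \lambda^2\le\norm{v^\circ}^2\le\lambda^2+\norm{x}^2/s^2 .
\end{equation}
For $\rho,M>0$, define the norm
\begin{equation}\label{eq_norm}
g(v):=|\lambda|+\norm{x}/\rho+M\norm{\nu}.
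\end{equation}

\begin{lem}\label{lem_bias}
Let $g$ be given by (\ref{eq_norm}), let $\ttrue=Ru$ with $0<R\le c$, and write $z=z_0a+z_\perp$ with $z_\perp\perp a$. The $\lambda$-coordinate of $\ehat$ satisfies
\[
-\hat\lambda\ge\min\{R,r_0\},\qquad r_0:=\frac{\rho\norm{z_\perp}-\rho^2(c-R)-mz_0}{m^2+\rho^2}.
\]
\end{lem}

Since $\norm{z_\perp}\approx\sigma$, this bias does not decay with $n$.

\subsection{How Far a Cone Can Open}

Convexity limits this effect. The design maps each thin piece of $\K$ to a convex set that stays away from the origin, and such a set lies in a cap around its nearest point.

\begin{lem}\label{lem_cap}
Suppose $\norm{Xv}\ge\norm{v}$ on $\K$, and let $0<\alpha<1$. There are $u_1,\dots,u_N\in T$, with $\log(N+1)\le C\omega^2/\alpha^2$, such that every unit vector $v\in\K$ satisfies, for some $i$,
\[
\norm{Xu_i}\le\norm{Xv},\qquad \norm{X(v-u_i)}^2\le\norm{Xv}^2-1+\alpha^2 .
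\]
\end{lem}

\section{The Worst-Case Error for a Matched Constraint} \label{sec_matched}

For $1\le\kappa\le\infty$, define
\[
\Lambda(\kappa):=\sup_{1\le b\le\kappa}\frac{\sqrt{b-1}}{b}=
\begin{cases}\sqrt{\kappa-1}/\kappa,&\kappa\le2,\\ 1/2,&\kappa\ge2.\end{cases}
\]

\begin{thm}\label{thm_lower}
Let $3\le n<p$, $0<\mu<L\le\infty$, $\sigma>0$ and $\Lambda:=\Lambda(L/\mu)$. Let $A$ be any design for which the $n$-th singular value $s$ of $X$ exceeds $\sqrt\mu$. There are a norm $g$ and a parameter $\ttrue$ such that, for $c=g(\ttrue)$, the design is a $(\mu,L)$-isometry on $\K$, and
\[
\omega\le1+\frac{2\Lambda\sqrt{\mu n}}{s},\qquad \E\norm{\ehat}\ge\Big(1-\frac2n\Big)\frac{\sigma\Lambda}{\sqrt\mu}.
\]
\end{thm}

\begin{thm}\label{thm_upper}
For every $g$ and $\ttrue$, every design that is a $(\mu,L)$-isometry on $\K$, and every $\eta\in(0,1]$,
\[
\E\norm{\ehat}\le\frac{\sigma}{\sqrt\mu}\left[(1+\eta)\,\Lambda(L/\mu)+\frac{C\omega}{\sqrt{\eta n}}\right].
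\]
\end{thm}

The two bounds agree up to a factor $1+o(1)$ when $s^2/\mu\to\infty$ and $n\Lambda^2\to\infty$; let $\eta\to0$ slowly. The second term in Theorem \ref{thm_upper} is also necessary, as one sees when $\K$ is a subspace.

\begin{rem}
The floor equals $\sigma/(2\sqrt\mu)$ for every $L\ge2\mu$. In this range, restricted smoothness does not lower the worst case at all.
\end{rem}

\begin{cor}\label{cor_had}
Let $n<p$, $s\ge\sqrt n$ and $0<\epsilon\le1/3$. Consider all matched constraints with $\omega\le2$ for which the design is a $(1-\epsilon,1+\epsilon)$-isometry on $\K$. As $n\epsilon\to\infty$, the supremum of $\E\norm{\ehat}$ over these constraints is
\[
(1+o(1))\,\frac{\sigma\sqrt{2\epsilon}}{1+\epsilon}.
\]
\end{cor}

The corollary applies to any $n$ rows of a Hadamard matrix of order $p\ge n^2$. It also applies to a typical Gaussian or Rademacher matrix with $p\ge Cn^2$. This is consistent with \cite{LHZC}, since here the norm is chosen after the design.

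For fixed $\epsilon$ the estimator can thus be inconsistent, although $\omega\le2$. Even for $\epsilon\asymp n^{-1/2}$, the accuracy guaranteed for a random design, the worst-case rate is $n^{-1/4}$ in place of $n^{-1/2}$. Theorem \ref{thm_upper} restores the width bound when $\epsilon\lesssim\omega^2/n$, which is the square of that accuracy.

\section{The Mismatched Case} \label{sec_mismatch}

If $g(\ttrue)<c$, then $\K=\R^p$. As in \cite{LHZC}, we then impose a condition only above a scale $t>0$. For $0<\epsilon\le1/2$, assume
\begin{equation}\label{eq_scale}
\big|\norm{Xv}^2-\norm{v}^2\big|\le\epsilon\norm{v}^2\qquad\text{for all }v\in\F\text{ with }\norm{v}\ge t .
\end{equation}

\begin{thm}\label{thm_mis}
(i) If $g$ is a norm, $c\ge2g(\ttrue)$ and (\ref{eq_scale}) holds, then for every $R\ge t$,
\[
\E\norm{\ehat}\lesssim R+\frac{\sigma}{R}\left(\frac{w(\F\cap R\B)}{\sqrt n}+t\sqrt\epsilon\right).
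\]
(ii) Let $3\le n<p$, $s\ge\sqrt n$ and $t\sqrt\epsilon\le\sigma$. There are a norm $g$ and a parameter $\ttrue$ such that, for $c=2g(\ttrue)$, condition (\ref{eq_scale}) holds, $w(\F)\le\sigma$, and
\[
\E\norm{\ehat}\ge\tfrac1{40}\sqrt{\sigma t}\,\epsilon^{1/4}.
\]
\end{thm}

Suppose $\sigma=1$ and $w(\F)\le1$. Part (i) gives the error bound $t+n^{-1/4}+\sqrt t\,\epsilon^{1/4}$, up to a constant. By part (ii), the last term cannot be improved. The rate $n^{-1/4}$ in \cite{LHZC} is obtained with $t\asymp n^{-1/4}$. At that scale, and for fixed $\epsilon$, the worst-case rate over deterministic designs is $n^{-1/8}$. To keep the rate $n^{-1/4}$ one needs $t\sqrt\epsilon\lesssim n^{-1/2}$.

\section{Applications to Specific Constraints} \label{sec_appl}

We now fix a matched constraint first, and then look for the worst design.

\begin{defn}
The \emph{Dvoretzky dimension} $k(\K)$ is the largest $k$ for which some linear map $P:\R^p\to\R^k$ satisfies
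\[
\tfrac12\B\subseteq P\,\mathrm{conv}(T\cup-T)\subseteq\B .
\]
\end{defn}

\begin{thm}\label{thm_dvo}
Fix $g$ and $\ttrue$, and let $k=k(\K)$.

(i) Every design that is a $(\mu,L)$-isometry on $\K$, with $L<\infty$, satisfies
\[
\E\norm{\ehat}\lesssim\frac{\sigma\sqrt L}{\mu}\sqrt{\frac{\min\{k,n\}}{n}}.
\]

(ii) If $0<\epsilon\le1/2$ and $n\ge C\omega^2/\epsilon^2$, there is a design that is a $(1-\epsilon,1+\epsilon)$-isometry on $\K$ and satisfies, for all sufficiently small $\sigma$,
\[
\E\norm{\ehat}\gtrsim\sigma\sqrt{\frac{\epsilon\min\{k,n\}}{n}}.
\]
\end{thm}

One always has $k(\K)\gtrsim\omega^2$. For fixed $\epsilon$, the width bound therefore extends to all restricted isometries, sample sizes and noise levels if and only if $k(\K)\lesssim\omega^2$.

\begin{thm}\label{thm_ex}
Let the constraint be matched.
\begin{enumerate}
\item[(a)] Let $g$ be a norm invariant under permutations and sign changes, or a unitarily invariant norm on square matrices. For every $\ttrue\ne0$, we have $k(\K)\asymp\omega^2$.
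\item[(b)] Let $g(\theta)=\sum_j|\theta_{j+1}-\theta_j|$ and $p=2m\ge8$. Let $\ttrue$ consist of $m$ zeros followed by $m$ ones. Then $\omega^2\asymp\log p$ and $k(\K)\asymp\log^2p$.
\item[(c)] Let $\G$ be the set of $m\times m$ matrices that are nondecreasing along rows and columns, with $p=m^2\ge16$, and let $\ttrue$ be constant. Then $\omega^2\lesssim\log^8p$ and $k(\K)\asymp\sqrt p$.
\item[(d)] Let $g(\theta)=|\theta_1|+\sqrt{p-1}\,\norm{(\theta_2,\dots,\theta_p)}$, a group Lasso norm with the usual weights, where $p\ge2$ and $\ttrue=e_1$. Then $\omega\le2$ and $k(\K)\asymp p$.
\end{enumerate}
\end{thm}

The values of $\omega$ in (b) and (c) are known \cite{GLCS,CGS}. The designs in Theorem \ref{thm_dvo}(ii) may have long columns. A polynomial gap in (c) remains with nearly normalized columns; see the remark at the end of Appendix \ref{app_ex}.

\section{The Floor Is Due to the Estimator} \label{sec_net}

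The floor in Theorem \ref{thm_lower} is not an information-theoretic limit. The classical device of estimating over a net \cite{Birge} removes it.

\begin{prop}\label{prop_net}
Let $\G$ be compact, and let the design be a $(\mu,L)$-isometry on $\K$, with $L<\infty$. Let $\tilde\theta$ minimize $\norm{y-A\theta}$ over a fixed maximal $r$-separated subset of $\G$. If $r\ge C\sigma\omega/\sqrt{\mu n}$, then $\E\Vert\tilde\theta-\ttrue\Vert\lesssim r\sqrt{L/\mu}$.
\end{prop}

In the setting of Corollary \ref{cor_had} with $\epsilon$ fixed, the worst norm makes the constrained LS estimator worse than $\tilde\theta$ by a factor of order $\sqrt n$. Tuning $r$ requires an upper bound on $\sigma\omega/\sqrt\mu$, and we make no claim of computational efficiency.

\section{Discussion}

Theorem \ref{thm_dvo}(i) carries over to canonical GLMs with independent sub-Gaussian responses, such as logistic regression. Suppose the loss is restricted strongly convex with parameter $\mu$, the centered responses have sub-Gaussian norm at most $\sigma$, and $\norm{Xv}^2\le L\norm{v}^2$ on $\K$. Lemma 3.2 of \cite{LHZC} and Talagrand's comparison inequality \cite[Section 8.6]{Ver} bound the error by $C\sigma w(XT)/(\mu\sqrt n)$, and this is the quantity estimated in Appendix \ref{app_dvo}. The width bound thus holds in these models for all norms in Theorem \ref{thm_ex}(a).

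Three questions remain. The two sides of Theorem \ref{thm_dvo} differ by a factor $\sqrt\epsilon$, so we do not know the dependence on $\epsilon$ for an individual cone. Theorem \ref{thm_mis} does not cover radii between $g(\ttrue)$ and $2g(\ttrue)$. Finally, we do not know an efficient estimator with the guarantee of Proposition \ref{prop_net}.

\appendix

\section{Standard Tools}

We use the following results; see \cite[Chapters 7, 9 and 11]{Ver}.
\begin{itemize}
\item \emph{Sudakov--Fernique.} If centered Gaussian processes satisfy $\E(Y_i-Y_j)^2\le\E(Z_i-Z_j)^2$ for all $i,j$, then $\E\sup Y_i\le\E\sup Z_i$.
\item \emph{Sudakov.} An $\alpha$-separated subset of $S$ has at most $\exp(Cw(S)^2/\alpha^2)$ points.
\item \emph{Matrix deviation.} If $0<\epsilon\le1$ and $n'\ge C\omega^2/\epsilon^2$, there is an $n'\times p$ matrix $X_0$ with entries $\pm1/\sqrt{n'}$ such that $|\norm{X_0v}^2-\norm{v}^2|\le\epsilon\norm{v}^2$ on $\K$.
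\item \emph{Dvoretzky--Milman.} If $S\subseteq\B$ is compact, convex and symmetric, and $1\le k\le w(S)^2/C$, then some linear image of $S$ in $\R^k$ lies between $\frac12\B$ and $\B$.
\end{itemize}

\section{Proof of Lemma \ref{lem_bias} and Theorem \ref{thm_lower}}

\paragraph{Lemma \ref{lem_bias}.} Put $r=-\lambda$. The set $\F$ is given by $|R-r|+\norm{x}/\rho+M\norm{\nu}\le c$. Minimizing $\norm{z-Xv}^2$ over $x$ and $\nu$ leaves
\[
\phi(r)=(z_0+mr)^2+\big(\norm{z_\perp}-\rho(c-|R-r|)\big)_+^2,\qquad |R-r|\le c .
\]
For $r<R$,
\[
\tfrac12\phi'(r)=mz_0+m^2r-\rho\big(\norm{z_\perp}-\rho(c-R+r)\big)_+\le(m^2+\rho^2)(r-r_0).
\]
So $\phi$ is strictly decreasing to the left of $\min\{R,r_0\}$, which proves the lemma.

\paragraph{Theorem \ref{thm_lower}.} Let $L':=\min\{L,2\mu\}$. For large $M$, define $m$ and $\rho$ by
\[
m=(1+1/M)\sqrt\mu,\qquad m^2+\rho^2=(1-1/M)^2L'.
\]
Then $m<s$ and $0<\rho\le\sqrt{L'-\mu}\le2\Lambda\sqrt\mu$. Take the norm (\ref{eq_norm}), $\ttrue=Ru$ and $c=R$.

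Every $v\in\K$ satisfies $\norm{x}/\rho+M\norm{\nu}\le|\lambda|$. By (\ref{eq_coord}),
\[
m^2\norm{v^\circ}^2\le\norm{Xv}^2\le(m^2+\rho^2)\norm{v^\circ}^2,\qquad
\big|\norm{v}-\norm{v^\circ}\big|\le\norm{v^\circ}/M .
\]
The design is therefore a $(\mu,L')$-isometry on $\K$.

For any $v$,
\begin{equation}\label{eq_three}
\ip{h}{v}\le|\lambda|\,|\ip{h}{u}|+\norm{x}\,\Vert(X^+)^Th\Vert+\norm{\nu}\norm{h}.
\end{equation}
The three random factors have means at most $0.8$, $\sqrt n/s$ and $\sqrt p$. On $T$ we have $|\lambda|\le(1-1/M)^{-1}$, so
\[
w(T)\le(1-1/M)^{-1}\big(0.8+\rho\sqrt n/s+\sqrt p/M\big).
\]
For large $M$ this gives the stated bound on $\omega$.

Lemma \ref{lem_bias} gives $\E\norm{\ehat}\ge(1-1/M)\,\E\min\{R,r_0\}$. Let $R\to\infty$ and then $M\to\infty$. The right-hand side tends to
\[
\frac{\sqrt{L'-\mu}}{L'}\,\E\norm{z_\perp}=\frac{\Lambda}{\sqrt\mu}\,\E\norm{z_\perp}.
\]
The norm of a standard Gaussian vector has variance at most $1$, so $\E\norm{z_\perp}\ge\sigma\sqrt{1-2/n}>\sigma(1-2/n)$. Sufficiently large $M$ and $R$ complete the proof.

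\section{Proof of Lemma \ref{lem_cap} and Theorem \ref{thm_upper}}

\paragraph{Lemma \ref{lem_cap}.} Let $v_1,\dots,v_N$ be a maximal $\alpha$-separated set of unit vectors in $\K$. Sudakov's inequality gives the bound on $N$. Let $u_i$ minimize $\norm{Xu}$ over the compact convex set
\[
T_i:=\{u\in T:\ip{u}{v_i}\ge1-\alpha^2/2\}.
\]
Then $\norm{Xu_i}^2\ge\norm{u_i}^2\ge1-\alpha^2$. Each unit vector $v\in\K$ lies in some $T_i$. Optimality of $u_i$ gives $\ip{Xu_i}{X(v-u_i)}\ge0$, and hence
\[
\norm{X(v-u_i)}^2\le\norm{Xv}^2-\norm{Xu_i}^2 .
\]
Both claims follow.

\paragraph{Theorem \ref{thm_upper}.} Divide $X$ and $z$ by $\sqrt\mu$. This reduces the claim to $\mu=1$ and $L=\kappa$. We may assume $\kappa>1$, since the case $\kappa=1$ follows by letting $\kappa\downarrow1$. Apply Lemma \ref{lem_cap} with $\alpha^2=\eta\Lambda^2$, and set $u_0:=0$.

Suppose $\ehat\ne0$. Put $v=\ehat/\norm{\ehat}$ and $b=\norm{Xv}^2\in[1,\kappa]$. By (\ref{eq_basic}) and the lemma, for some $i$,
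\[
\norm{\ehat}\le\frac{\ip{z}{Xv}}{b}\le\norm{z}\frac{\sqrt{b-1+\alpha^2}}{b}+\frac{\ip{z}{Xu_i}}{b},
\]
where $b\ge\max\{1,\norm{Xu_i}^2\}$. In all cases, therefore,
\[
\norm{\ehat}\le\norm{z}\sqrt{\Lambda^2+\alpha^2}+Z,\qquad
Z:=\max_{0\le i\le N}\frac{\ip{z}{Xu_i}}{\max\{1,\norm{Xu_i}^2\}}.
\]
The first term has mean at most $(1+\eta)\sigma\Lambda$. It remains to show that $\E Z\lesssim\sigma\omega/\sqrt{\eta n}$.

\paragraph{Case 1: $\kappa\ge2$.} Here $\alpha^2=\eta/4$. Each Gaussian variable in the definition of $Z$ has variance at most $\sigma^2/n$. Thus
\[
\E Z\le\sigma\sqrt{2\log(N+1)/n}\lesssim\sigma\omega/\sqrt{\eta n}.
\]

\paragraph{Case 2: $\kappa<2$.} The quadratic form $q(u):=\norm{Xu}^2-\norm{u}^2$ is nonnegative on $\K$. On $T$ it is at most $\kappa-1\le4\Lambda^2$. Since $u_i+u_j\in\K$,
\[
q(u_i-u_j)=2q(u_i)+2q(u_j)-q(u_i+u_j)\le16\Lambda^2 .
\]
The increments of $\ip{\xi}{Xu_i}$ are therefore dominated by those of $\ip{h}{u_i}+\sqrt8\Lambda\gamma_i$, where the $\gamma_i$ are independent standard Gaussian variables. We have $Z\le\max_i\ip{z}{Xu_i}$, so Sudakov--Fernique gives
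\[
\E Z\le\frac{\sigma}{\sqrt n}\Big(\omega+4\Lambda\sqrt{\log(N+1)}\Big)\lesssim\frac{\sigma\omega}{\sqrt{\eta n}}.
\]

\section{Proof of Theorem \ref{thm_mis}}

\paragraph{Part (i).} We have $\frac12\G\subseteq\F$ and $\F-\F=2\G$. If $\G\subseteq8t\B$, then $\norm{\ehat}\le16t$ and we are done. Otherwise choose $v_0\in\frac14\G$ with $\norm{v_0}=2t$.

Let $q(v):=\norm{Xv}^2-\norm{v}^2$, and take $v\in\frac14\G$. If $\norm{v}\le t$, then (\ref{eq_scale}) applies to $v_0$ and $v_0\pm v$, so
\[
q(v)=\tfrac12q(v_0+v)+\tfrac12q(v_0-v)-q(v_0)\le9\epsilon t^2 .
\]
If $\norm{v}\ge t$, then $q(v)\le\norm{v}^2$. Rescaling by $8$ gives, with $\alpha:=t\sqrt\epsilon$,
\[
\norm{Xv}\le25\max\{\norm{v},\alpha\}\qquad\text{for all }v\in\F-\F .
\]
Take a maximal $\alpha$-separated subset of $\F\cap R\B$. Apply Sudakov--Fernique on this net, and Cauchy--Schwarz to the difference between a point and its nearest net point. For $Z:=\sup_{v\in\F\cap R\B}\ip{z}{Xv}\ge0$, this yields
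\[
\E Z\le25\sigma\big(w(\F\cap R\B)/\sqrt n+\alpha\big).
\]
If $\norm{\ehat}\ge R$, then (\ref{eq_basic}) and (\ref{eq_scale}) give $\frac12\norm{\ehat}^2\le\norm{\ehat}Z/R$. Hence $\norm{\ehat}\le R+2Z/R$ in all cases.

\paragraph{Part (ii).} Use Section \ref{sec_thin} with
\[
m=1,\qquad \rho^2=t\sqrt\epsilon/\sigma\le1,\qquad R=\rho\sigma/8,\qquad \ttrue=Ru,\qquad c=2R .
\]
On $\F$ we have $|\lambda|\le3R$, $\norm{x}\le2R\rho=t\sqrt\epsilon/4$ and $\norm{\nu}\le2R/M$. By (\ref{eq_coord}),
\[
0\le\norm{Xv}^2-\norm{v^\circ}^2\le\epsilon t^2/16 .
\]
Also $\norm{v}^2-\norm{v^\circ}^2\to0$ uniformly on $\F$ as $M\to\infty$. So (\ref{eq_scale}) holds for large $M$. By (\ref{eq_three}), for large $M$,
\[
w(\F)=w(\G)\le2R(0.8+\rho+\sqrt p/M)\le4R\le\sigma .
\]

The median of $\chi^2_{n-1}$ is at least $n-2\ge n/4$. The independent events $z_0\le0$ and $\norm{z_\perp}\ge\sigma/2$ therefore hold together with probability at least $1/4$. In that case $r_0\ge(4R-R)/2\ge R$, and Lemma \ref{lem_bias} gives $\norm{\ehat}\ge R-2R/M$. For large $M$ we obtain $\E\norm{\ehat}\ge R/5$, as claimed.

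\section{Proof of Theorem \ref{thm_dvo}} \label{app_dvo}

Call a linear map $P$ into a Euclidean space \emph{admissible} if $\norm{Pv}\le\norm{v}$ on $\K$. Define
\[
\ell(\K):=\sup\{w(PT):P\text{ admissible}\}.
\]
Let $U:=\mathrm{conv}(T\cup-T)$. Then $w(PT)\le w(PU)\le2w(PT)$. The Dvoretzky--Milman theorem, applied to $PU$, gives $\ell(\K)^2\lesssim k(\K)$; here we also use $k(\K)\ge1$. Conversely, the map defining $k(\K)$ is admissible, and so is its restriction $P$ to any $k'\ge1$ output coordinates. This restriction has $w(PT)\gtrsim\sqrt{k'}$. Hence
\begin{equation}\label{eq_ell}
\ell(\K)^2\asymp k(\K).
\end{equation}
Taking $P=I$ shows that $k(\K)\gtrsim\omega^2$.

\paragraph{Part (i).} By (\ref{eq_basic}), $\E\norm{\ehat}\le\sigma w(XT)/(\mu\sqrt n)$. The map $X/\sqrt L$ is admissible and takes values in $\R^n$. Thus $w(XT)\le\sqrt L\min\{\ell(\K),\sqrt n\}$.

\paragraph{Part (ii).} Let $P$ be admissible with at most $n/2$ rows. Let $X_0$ be given by the matrix deviation inequality, with $\lceil n/2\rceil$ rows and accuracy $\epsilon/2$. Form $X$ by stacking $X_0$, $\sqrt{\epsilon/2}\,P$ and zero rows. This is a $(1-\epsilon,1+\epsilon)$-isometry on $\K$. By Jensen's inequality, $w(XT)\ge\sqrt{\epsilon/2}\,w(PT)$.

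The vector $X\ehat/\sigma$ is the projection of $\xi/\sqrt n$ onto $X\F/\sigma$. As $\sigma\downarrow0$, these closed convex sets increase, and the closure of their union is the cone $X\K$. The projections therefore converge to the projection onto $X\K$. The norm of the limit is at least
\[
\frac{\sup_{v\in T}\ip{\xi}{Xv}}{\sqrt{(1+\epsilon)n}} .
\]
Since $\norm{\ehat}\ge\norm{X\ehat}/\sqrt{1+\epsilon}$, Fatou's lemma gives
\begin{equation}\label{eq_fatou}
\liminf_{\sigma\to0}\frac{\E\norm{\ehat}}{\sigma}\ge\frac{\sqrt{\epsilon/2}\;w(PT)}{(1+\epsilon)\sqrt n}.
\end{equation}
Now take the restriction $P$ above with $k'=\min\{k,\lfloor n/2\rfloor\}$.

\section{Proof of Theorem \ref{thm_ex}} \label{app_ex}

By (\ref{eq_ell}), it suffices to estimate $\ell(\K)$.

\subsection{Symmetric and Unitarily Invariant Norms}

Let $P$ be admissible. We may assume that $\ttrue$ is a vector, or a diagonal matrix, with $r$ positive entries followed by zeros. Let $E^\perp$ be the space of the last $m$ coordinates, or of the bottom-right $m\times m$ block, where $\ttrue$ vanishes. Let $E$ be its orthogonal complement.

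We first show that each $v\in E$ is an orthogonal sum $v_0+v_1-v_2$ with $v_0,v_1,v_2\in\K$. For vectors, $\K$ contains all nonpositive vectors in $E$. For matrices, $\K$ contains all negative semidefinite top-left blocks, by Weyl's monotonicity theorem. It also contains the tangent space
\[
\{S\ttrue+\ttrue S':S,S'\text{ skew-symmetric}\}
\]
of the orbit of $\ttrue$. This space includes both off-diagonal blocks and all skew-symmetric top-left blocks, which proves the claim.

Consequently $\norm{Pv}\le\sqrt3\norm{v}$ on $E$, and $E\cap\B\subseteq T+T-T$. So
\[
w(P(E\cap\B))\le\sqrt{3\dim E}\lesssim w(E\cap\B)\lesssim\omega .
\]
If $m=0$ we are done. Otherwise let $V$ be the projection of $T$ onto $E^\perp$. Then $w(V)\le\omega$, and it remains to show that $w(PV)\lesssim w(V)$.

The set $V$ inherits the symmetries of $g$ that fix $\ttrue$. Its support function $\norm{\cdot}_V$ is thus a symmetric, or unitarily invariant, seminorm on $E^\perp$. We have $w(PV)=\E\norm{Y}_V$, where $Y$ is the projection of $P^Th$ onto $E^\perp$.

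Let $a$ be a coordinate vector, or a unit rank-one matrix, in $E^\perp$. Let $a_0$ be $e_1$, or $e_1e_1^T$. Moving the first entry of $\ttrue$ from $a_0$ to $a$ preserves $g$. Hence $a-a_0$ and $-a_0$ lie in $\K$, and
\[
\mathrm{Var}\,\ip{Y}{a}=\norm{Pa}^2\le(1+\sqrt2)^2<6 .
\]

\emph{Vectors.} Let a star denote the decreasing rearrangement of absolute values, and put $\beta_i:=\sqrt{\log(em/i)}$. Following \cite{BLT}, let $\zeta:=m^{-1}\sum_ie^{Y_i^2/24}$, so that $\zeta\ge1$ and $\E\zeta\le\sqrt2$. From $i\,e^{(Y_i^*)^2/24}\le m\zeta$ we get $Y_i^*\le\sqrt{24\zeta}\,\beta_i$. Hence $\E\norm{Y}_V\lesssim\norm{\beta}_V$.

For a standard Gaussian $h\in\R^m$, we have $\E h_i^*\gtrsim\beta_i$ when $i\le\lceil m/2\rceil$. These coordinates carry at least half of $\norm{\beta}_V$. By Jensen's inequality, $\norm{\beta}_V\lesssim\norm{\E h^*}_V\le w(V)$.

\emph{Matrices.} A union bound over two $1/4$-nets of the sphere gives $\E\norm{Y}_{\mathrm{op}}\lesssim\sqrt m$, as in \cite{CP}. Thus $\E\norm{Y}_V\lesssim\sqrt m\norm{I}_V$. For a standard Gaussian matrix $H$, averaging over permutations of its singular values gives $\norm{H}_V\ge m^{-1}\norm{H}_*\norm{I}_V$, where $\norm{\cdot}_*$ is the nuclear norm. Since $\E\norm{H}_*\gtrsim m^{3/2}$, we obtain $w(V)\gtrsim\sqrt m\norm{I}_V$.

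\subsection{Total Variation}

Let $\M:=\{x\in\R^m:x_1\ge\dots\ge x_m\ge0\}$. We first reduce the problem to $\M$, by a decomposition in the spirit of \cite{GLCS}. Identify $v$ with the pair $(x,x')$, where $x_j=v_{m+1-j}$ and $x_j'=-v_{m+j}$. Put $N(x):=\sum_{j<m}(x_{j+1}-x_j)_+$. Computing the directional derivative of $g$ gives
\[
\K=\{(x,x'):2N(x)+2N(x')\le x_m+x_m'\}\supseteq\M\times\M .
\]
Let $v\in T$. We have $x_m\le\bar x+N(x)$, where $\bar x$ is the mean of $x$, and likewise for $x'$. It follows that
\[
N(x)+N(x')\le\bar x+\bar x'\le2/\sqrt m,\qquad |x_m|,|x'_m|\le3/\sqrt m .
\]
Set $b_j:=3/\sqrt m+\sum_{j\le l<m}(x_{l+1}-x_l)_+$. Then $b$ and $x+b$ lie in $\M$ and have norm at most $6$. The same holds for $x'$.

Each half of $v$ is thus a difference of two elements of $\M\cap6\B$. Hence $w(T)\asymp w(\M\cap\B)$ and $\ell(\K)\le24\ell(\M)$. If $P$ is admissible for $\M$, then $v\mapsto Px/12$ is admissible for $\K$, so $\ell(\K)\ge\ell(\M)/12$. The statistical dimension of $\M$ is $\frac12\sum_{j\le m}1/j$ \cite{ALMT}, which gives $\omega^2\asymp\log p$.

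We now show that $\ell(\M)\asymp J:=\lfloor\log_2m\rfloor$. Write $x\in\M$ as $\sum_j\Delta_j\mathbf 1_{[1,j]}$ with $\Delta_j\ge0$. For $0\le i\le J$, put
\[
I_i:=[2^i,2^{i+1})\cap[1,m],\qquad a_i:=2^{i/2}\sum_{j\in I_i}\Delta_j .
\]
From $a_i\le2^{i/2}x_{2^i}$ and $\norm{x}^2=\sum_{j,l}\Delta_j\Delta_l\min\{j,l\}$, we get
\[
\tfrac12\sum_ia_i^2\le\norm{x}^2\le2\sum_{i,i'}2^{-|i-i'|/2}a_ia_{i'}\le12\sum_ia_i^2 .
\]

For the upper bound, let $P$ be admissible and $Z_i:=\max_{j\in I_i}|\ip{h}{P\mathbf 1_{[1,j]}}|/\sqrt j$. Then $\E Z_i^2\lesssim i+1$, and
\[
\ip{h}{Px}\le\sqrt2\sum_ia_iZ_i\le2\norm{x}\Big(\sum_iZ_i^2\Big)^{1/2}.
\]
Thus $\ell(\M)\lesssim J$.

For the lower bound, define $(Px)_j:=2^{(i-1)/2}\Delta_j$ for $j\in I_i$. This map is admissible, since $\norm{Px}^2\le\frac12\sum_ia_i^2$. Given $h$, in each block with $i<J$ put $\Delta_j=2^{-i/2}/\sqrt{12J}$ at the index maximizing $h_j$. Put $\Delta_j=0$ elsewhere. Then $\norm{x}\le1$, and
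\[
\E\ip{h}{Px}\gtrsim J^{-1/2}\sum_{i<J}\sqrt i\gtrsim J .
\]

\subsection{Bivariate Monotonicity}

Here $\K=\G$, and $\omega^2\lesssim\log^8p$ by \cite{CGS}. For the lower bound on $\ell(\K)$ we use an antichain, as in \cite{HWCS}. Let
\[
D:=\{(i,m+1-i):m/4<i\le3m/4\}.
\]
Each cell of $D$ has at least $m^2/16$ cells above it in the partial order, and as many below it. So $|v_{ij}|\le4\norm{v}/m$ for $v\in\K$ and $(i,j)\in D$. The map $Pv:=(\sqrt m/4)\,v_D$ is therefore admissible. The set $T$ contains every matrix that equals $-1/m$ where $i+j\le m$, equals $1/m$ where $i+j\ge m+2$, and has arbitrary entries $\pm1/m$ in between. Hence $w(PT)\gtrsim\sqrt m=p^{1/4}$.

For the upper bound, let $P$ be admissible. The indicator of every upper set $S$ lies in $\K$. Upper sets with $N$ cells correspond to integer partitions, so there are at most $e^{3\sqrt N}$ of them. A union bound gives $\E Z\lesssim1$, where
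\[
Z:=\max_{S\ne\emptyset}\frac{|\ip{h}{P\mathbf 1_S}|}{|S|^{3/4}} .
\]
For $v\in T$, the level set $\{v>\tau\}$ is an upper set with at most $\min\{p,\tau^{-2}\}$ cells. Hence
\[
\ip{h}{Pv_+}\le Z\int_0^\infty\min\{p,\tau^{-2}\}^{3/4}\,d\tau=3p^{1/4}Z .
\]
The negative part is treated in the same way, with lower sets. Thus $\ell(\K)\lesssim p^{1/4}$.

\subsection{The Group Lasso}

Write $v=(v_1,v')$. Then $\K=\{v:\sqrt{p-1}\norm{v'}\le-v_1\}$, so $w(T)\le2$. The map $Pv=\sqrt{p-1}\,v'$ is admissible, and $PT\supseteq\B/\sqrt2$. Hence $k(\K)\ge p-1$. Trivially $k(\K)\le p$.

\begin{rem}
In case (c), let $m=b^3$ with $b\ge2$. Project orthogonally onto matrices that are constant on $b\times b$ blocks; this preserves monotonicity. Then apply the antichain map of the resulting $b^2\times b^2$ grid. The composite map $P$ is admissible, has at most $p^{1/3}$ rows and columns of norm at most $1/4$, and satisfies $w(PT)^2\gtrsim p^{1/3}$. Suppose $n\ge\max\{2p^{1/3},C\omega^2/\epsilon^2\}$. By (\ref{eq_fatou}), the error is $\gtrsim\sigma\sqrt{\epsilon p^{1/3}/n}$ for small $\sigma$, while all squared column norms of $X$ lie in $[1,1+\epsilon]$.
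\end{rem}

\section{Proof of Proposition \ref{prop_net}}

Rescale so that $\mu=1$ and $L=\kappa$, and translate the net by $-\ttrue$. Some net point $v_0$ has $\norm{v_0}\le r$. Let $v$ be a net point with $\norm{v}\ge4\sqrt\kappa\,r$, so that $\norm{Xv}\ge4\norm{Xv_0}$. If $v$ fits the data at least as well as $v_0$, then
\[
\frac{\ip{z}{X(v-v_0)}}{\norm{X(v-v_0)}}\ge\frac{\norm{Xv}-\norm{Xv_0}}{2}\ge\frac38\norm{v}.
\]
This has probability at most $\exp(-n\norm{v}^2/(16\sigma^2))$. By Sudakov's inequality, at most $\exp(C\omega^2R^2/r^2)$ net points have norm below $2R$. If the constant in the assumption on $r$ is large enough, a union bound gives
\[
\mathbb{P}\big(R\le\Vert\tilde\theta-\ttrue\Vert<2R\big)\le e^{-R^2/r^2}\qquad\text{for all }R\ge4\sqrt\kappa\,r .
\]
Summing over dyadic values of $R$ proves the proposition.

\end{document}
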